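# Optimal ordering under a piecewise linear concave cost when demand has upward jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the long-run average cost of a continuous-review inventory system whose ordering cost is concave, with $n$ linear pieces and a positive setup cost. Yao, Chao and Wu (2015) proved that a single pair $(s,S)$ is optimal for Brownian demand. We allow Lévy demand with finite positive mean and no negative jumps. The holding and shortage cost is quasi-convex and satisfies mild regularity conditions. We show that a single pair remains optimal if the jumps do not exceed an explicit threshold, which contains the Brownian theorem. For jumps of arbitrary size and distribution, and a linear or concave shortage cost, an optimal policy orders on at most $n$ intervals, each with its own order-up-to level. The number $n$ cannot be reduced, and generalized $(s,S)$ policies can fail to be optimal. For convex shortage costs there is no bound in terms of $n$ on the number of intervals.

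## 1. Introduction

This paper concerns a continuously reviewed inventory in which an order of size $z>0$ costs
$$c(z)=\min_{1\le j\le n}(K_j+c_jz),\qquad 0<K=K_1<\dots<K_n,\quad c_1>\dots>c_n>0. \tag{1}$$
Such a cost arises in two familiar ways.

1. One supplier charges a setup cost and grants incremental quantity discounts.
2. There are $n$ suppliers, and a lower unit price $c_j$ comes with a higher setup cost $K_j$. We use this language below.

Porteus [15] showed that under periodic review a generalized $(s,S)$ policy is optimal if demand has a one-sided Pólya density. Such a policy orders on a half-line, up to a level that depends on the current stock. Fox et al. [6] treated log-concave demand with two suppliers, one of which has no setup cost. For general demand, Benjaafar et al. [1] obtained the generalized $(s,S)$ form outside a bounded region.

Under continuous review, Yao, Chao and Wu [19] proved that one pair $(s,S)$ minimizes the average cost when demand is Brownian. He et al. [8] allowed much more general ordering costs and removed a restriction on the policies. Helmes et al. [9] and Wei and Yao [17] treated diffusions, and Perera et al. [12] treated unit renewal demand. In all of these models demand cannot overshoot the reorder point, so all orders can have the same size. The results for demand with overshoot in Bensoussan et al. [3], Yamazaki [18] and Christensen and Sohr [4] cover (1) only for $n=1$. See [13] for a survey.

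We treat $n$ suppliers and overshoot together, for Lévy demand without negative jumps.

- Theorem 1 extends the theorem of [19] to jumps below an explicit threshold.
- Theorem 2 places no restriction on the jumps beyond a finite mean, but requires a concave (for instance, linear) shortage cost. It gives an optimal policy with at most one ordering interval per supplier. If demand has a Brownian component, the intervals are separated by gaps in which the firm waits.
- Theorem 3 shows that the gaps and the number $n$ cannot be avoided, and that concavity of the shortage cost cannot be replaced by convexity.

The closest precedent for the policy in Theorem 2 is the hyper-generalized $(s,S)$ policy, found by Benkherouf and Gilding [2] in a deterministic discounted model. Waiting near a point of indifference between two actions is also known from real options; see Décamps et al. [5].

Several of our tools are borrowed. The lower bound method is that of [7] and [19], and the truncation of policies is adapted from [8]. Postponing an order is an argument of Veinott [16]. Representations through the running maximum are used in [4]. Charging future holding costs when an order is placed is the accounting of Levi et al. [11].

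Section 2 states the model and the results. Section 3 proves the lower bound, and Section 4 analyses the cost function. Theorems 1 and 2 are proved in Section 5, and Theorem 3 in Section 6.

## 2. Model and results

The cumulative demand $D$ is a Lévy process relative to a filtration satisfying the usual conditions. It has no negative jumps, and $\mu=\mathbb ED(1)\in(0,\infty)$. Thus, for $\theta\ge0$,
$$\psi(\theta)=\log\mathbb Ee^{-\theta D(1)}=-\mu\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty(e^{-\theta z}-1+\theta z)\,\Pi(dz).$$
Put $X^x(t)=x-D(t)$, $\bar D(t)=\sup_{r\le t}D(r)$ and $Y=-\inf_tD(t)$. If $D$ is nondecreasing, then $Y=0$ and we set $\lambda=\infty$. Otherwise $Y$ is exponential, and its rate $\lambda$ is the positive root of $\psi$ [10, Theorem 3.12].

A *policy* $\varphi$ consists of stopping times $T_k\uparrow\infty$, strictly increasing while finite, and order sizes $\xi_k>0$ known at time $T_k$. The inventory level and the average cost are
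$$Z(t)=X^x(t)+\sum_{T_k\le t}\xi_k,\qquad C(x,\varphi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^Th(Z(t))\,dt+\sum_{T_k\le T}c(\xi_k)\Big].$$
A policy is *optimal* if it minimizes $C(x,\cdot)$ over all policies, for every $x$. Empty orders are never placed, so we may put $c(0)=K$. Concavity then gives
$$c(z+z')\le c(z)+c(z')-K. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1.** The function $h:\mathbb R\to[0,\infty)$ is continuous, quasi-convex and polynomially bounded, with $h(0)=0$ and $h(x)\to\infty$ as $|x|\to\infty$. If $D$ is nondecreasing, then $h$ is strictly increasing on $[0,\infty)$.

The next one is used only where stated. It holds for the usual shortage cost $h(x)=-px$, $x\le0$.

**Assumption 2.** The function $h$ is concave on $(-\infty,0]$.

Define
$$G(x)=\frac1\mu\mathbb Eh(x+Y),\qquad U(dz)=\mu\int_0^\infty\mathbb P(\bar D(t)\in dz)\,dt,\qquad \Delta(g)=\int_{\mathbb R}(g-G(z))^+dz .$$
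Let $y^*$ be the largest minimizer of $G$, and let $G_*=G(y^*)$. By Lemma 1 below, $\Delta$ is an increasing bijection from $[G_*,\infty)$ to $[0,\infty)$. Let $i$ attain
$$\beta=\min_j\{c_j+\Delta^{-1}(K_j)\},$$
and put
$$\delta^*=\min_{j\ne i}\frac{K_j-\Delta(\beta-c_j)}{\beta-\min(c_i,c_j)-G_*}, \tag{3}$$
with $\delta^*=\infty$ if $n=1$. We always have $\delta^*\ge0$, and $\delta^*>0$ whenever $i$ is unique.

**Theorem 1.** *Suppose that the jumps of $D$ are bounded by a finite $\delta\le\delta^*$. Then an $(s,S)$ policy, which orders up to $S$ whenever the level is at most $s$, is optimal. Moreover,*

*(i) $s<y^*\le S$;*

*(ii) the optimal average cost is $\mu(c_i+G(s))$;*

*(iii) the function $y\mapsto\int_{[0,y-s)}(G(s)-G(y-z))\,U(dz)$ has maximum $K_i$, attained at $S$.*

**Remark 1.** For Brownian demand we may take $\delta=0$, so the hypothesis always holds. Then $\lambda=2\mu/\sigma^2$ and $U$ is Lebesgue measure. Part (iii) gives $G(s)=G(S)=\beta-c_i$ and $(S-s)G(S)-\int_s^SG=K_i$. For $j\neq i$,
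$$K_j\ge\Delta(\beta-c_j)>\int_s^S(\beta-c_j-G)=K_i+(c_i-c_j)(S-s),$$
so $K_i$ is the setup cost that applies to the quantity $S-s$. This is Theorem 1 of [19].

The threshold need not be small. If $D$ is nondecreasing, $\mu=1$, $h(x)=|x|$ and $c(z)=\min(1+2z,\,9+z)$, then $\delta^*=5/2$, while the economic order quantity is $2$. We do not claim that $\delta^*$ is the largest possible threshold.

A *band policy* is given by finitely many disjoint intervals, called bands, and one target level above each band. The union $B$ of the bands is the *ordering region*. It must be closed, bounded above and unbounded below, and it must contain no target. When the level is in a band, the policy orders up to that band's target. Outside $B$ it waits. A *generalized $(s,S)$ policy* is a band policy for which $B$ is a half-line.

**Theorem 2.** *Under Assumption 2, a band policy with at most $n$ bands is optimal. More precisely, there are closed, possibly empty, intervals $O_1,\dots,O_n$ and levels $S_1\le\dots\le S_n$ such that it is optimal to order up to $S_j$ on $O_j$ and to wait elsewhere. Moreover,*

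*(i) $O_n$ is a half-line, and for $j<k$ the interval $O_k$ lies to the left of $O_j$, sharing at most an endpoint, which we assign to the smaller index;*

*(ii) $s=\max\bigcup_jO_j$ satisfies $s\le y^*$, and $S_j>s$ whenever $O_j\neq\emptyset$;*

*(iii) if $\sigma>0$, the intervals $O_j$ are pairwise disjoint.*

Under Assumption 2, write $\gamma(A)$ for the optimal average cost when only the suppliers in a nonempty set $A$ are available. The proof of Theorem 2 shows that it does not depend on the initial level.

**Theorem 3.** *In (i) and (ii), suppose that Assumption 2 holds, that $\sigma>0$, and that $\Pi$ charges every open subinterval of $(0,\infty)$.*

*(i) If the ordering region of an optimal band policy has $k$ components, then $\gamma(\{1,\dots,n\})=\gamma(A)$ for some $A\ni n$ with $|A|\le k$. In particular, no generalized $(s,S)$ policy is optimal unless supplier $n$ alone achieves the optimal cost.*

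*(ii) For any $c_1>\dots>c_n>0$ there are $K_1<\dots<K_n$ such that the ordering region of every optimal band policy has at least $n$ components.*

*(iii) For every $N$ there is an instance with $n=2$, compound Poisson demand and convex $h$ in which optimal band policies exist, and the ordering region of each has at least $N$ components.*

## 3. Lower bound

Let $\mathcal G$ be the class of measurable $f$ with $|f(x)|\le C(1+|x|+(x^+)^p)$ for some $C$ and $p$. For a stopping time $\rho$, splitting time into unit intervals gives $\mathbb E\sup_{t\le\rho}|D(t)|\le(1+\mathbb E\rho)\,\mathbb E\sup_{t\le1}|D(t)|$. Also $X^x\le x+Y$. Hence
$$\mathbb E\sup_{t\le\rho}|f(X^x(t))|<\infty\qquad\text{if } f\in\mathcal G,\ \mathbb E\rho<\infty. \tag{4}$$
Together with monotone convergence for running costs, this justifies our uses of optional sampling at stopping times with finite mean.

**Theorem 4.** *Let $f,h_0\in\mathcal G$, with $f$ continuous and $h_0\le h$. Suppose that*

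*(i) $f(X^x(t))+\int_0^t(h_0(X^x(r))-\gamma)\,dr$ is a submartingale for every $x$;*

*(ii) $f(x)\le c(y-x)+f(y)$ whenever $x<y$.*

*Then $C(x,\varphi)\ge\gamma$ for every $x$ and every policy $\varphi$. For a band policy with $B\subset(-\infty,0]$, it is enough that (ii) hold for $x\le0$.*

*Proof.* We may assume that $C(x,\varphi)<\infty$. Suppose first that no order raises the level above $m$. Then
$$X^x(t)\le Z(t)\le\max(x,m)+\bar D(t)-D(t),$$
and the same bounds hold just before an order. The supremum of $\bar D-D$ over $[0,T]$ has all moments, because deleting the jumps larger than $1$ can only increase it. Apply (i) between orders and (ii) at orders, up to time $T\wedge T_k$. Letting $k\to\infty$ by dominated convergence gives
$$\mathbb E\Big[\int_0^Th(Z)\,dt+\sum_{T_k\le T}c(\xi_k)\Big]\ge\gamma T+f(x)-\mathbb Ef(Z(T)). \tag{5}$$

By time reversal, $\bar D(T)-D(T)$ is stochastically smaller than $Y$. So every moment of $Z(T)^+$ is bounded in $T$. Since the average cost is finite, $\mathbb Eh(Z(T))$ is bounded along some sequence $T\to\infty$, and $Z(T)$ is tight along it. The variables $Z(T)^-/T\le(|x|+|D(T)|)/T$ are uniformly integrable along this sequence, so their means tend to $0$. Now (5) yields $C(x,\varphi)\ge\gamma$. We used (ii) only at the orders actually placed, which proves the last assertion.

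For a general $\varphi$ and $m>0$, define a policy $\varphi'$ with level $Z'\le Z$ as follows.

- At $T_k$ it orders as much of $\xi_k$ as it can without ordering above $m$.
- Whenever $Z'\le0$ and $Z'<Z$, it places an extra order up to $\min(Z,m)$.

Simultaneous orders are merged, which by (2) adds no cost. At all times either $Z'=Z$ or $0<Z'<Z$, so $h(Z')\le h(Z)$. The function $c(z)-c_nz$ is nondecreasing with values in $[K,K_n]$, and $\varphi'$ orders no more in total than $\varphi$. Hence $\varphi'$ costs at most $K_n$ per extra order more than $\varphi$.

The difference $Z-Z'$ increases only at times when $Z'\ge m$. After an extra order, either $Z'=Z$ or $Z'=m$. Thus the extra orders end disjoint time intervals, on each of which $D$ rises by at least $m$. Their number is bounded by a renewal process with interarrival time $\rho_m=\inf\{t:D(t)-\inf_{r\le t}D(r)\ge m\}$. Therefore
$$\gamma\le C(x,\varphi')\le C(x,\varphi)+K_n/\mathbb E\rho_m .$$
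Finally, $\mathbb E\rho_m\to\infty$ as $m\to\infty$. ∎

## 4. Analysis of the cost function

**Lemma 1.** *The function $G$ is continuous, tends to $\infty$ at $\pm\infty$, is nonincreasing on $(-\infty,y^*]$ and is strictly increasing on $[y^*,\infty)$. On $(-\infty,y^*]$ we have $\mu G\le h$. If $\lambda<\infty$ then $y^*<0$, and otherwise $y^*=0$.*

*Proof.* If $\lambda=\infty$, then $G=h/\mu$. If $\lambda<\infty$, the limits follow from Fatou's lemma, and
$$G'(x)=\lambda\Big(G(x)-\frac{h(x)}\mu\Big)=\frac\lambda\mu e^{\lambda x}\int_x^\infty e^{-\lambda z}\,dh(z).$$
The last integral is positive for $x\ge0$ and nondecreasing in $x$ for $x\le0$. The remaining assertions follow. ∎

For $a>0$ let $\tau(a)=\inf\{t:D(t)\ge a\}$. As $D$ has no negative jumps, $\{t<\tau(a)\}=\{\bar D(t)<a\}$. Choose $\theta>0$ with $\psi(\theta)<0$. The bound $\mathbb P(D(t)<a)\le\min(1,e^{\theta a+\psi(\theta)t})$ gives
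$$\mathbb E\tau(a)\le\int_0^\infty\mathbb P(D(t)<a)\,dt\le C(1+a). \tag{6}$$

**Lemma 2.** *(i) For measurable $k\ge0$ and $0<a\le\infty$, with $\tau(\infty)=\infty$,*
$$\mathbb E\int_0^{\tau(a)}k(X^x(t))\,dt=\frac1\mu\int_{[0,a)}\mathbb Ek(x-z+Y)\,U(dz). \tag{7}$$

*(ii) We have $U[0,a)=\mu\mathbb E\tau(a)\ge a$.*

*(iii) If the jumps are bounded by $\delta$, then $U[0,a)\le a+\delta$. In that case there is a probability measure $\nu$ on $[0,\delta]$ such that $U*\nu$ is Lebesgue measure on $[0,\infty)$.*

*Proof.* Let $e_q$ be an independent exponential time of rate $q$. The Wiener–Hopf factorization [10, Theorem 6.15] states that $\bar D(e_q)$ and $\bar D(e_q)-D(e_q)$ are independent. The latter has the law of $-\inf_{t\le e_q}D(t)$. Both facts are trivial for nondecreasing $D$. Dividing the joint law by $q$ and letting $q\downarrow0$, we find that the expected occupation measure of $(\bar D,\bar D-D)$ is the product of $U/\mu$ and the law of $Y$. This proves (i).

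Wald's identity gives $U[0,a)=\mu\mathbb E\tau(a)=\mathbb ED(\tau(a))$, and the bounds in (ii) and (iii) follow.

Let $\nu_a$ be the law of $D(\tau(a))-a$. By the strong Markov property, $U[a,a+t)=(U*\nu_a)[0,t)$. Average this over $a\in(0,A]$ and let $A\to\infty$. By the bounds just proved, the left side tends to $t$. Any weak limit point $\nu$ of the averaged laws has the required property. ∎

If $k\in\mathcal G$ vanishes on a left half-line, then (6) and (7) show that its *potential* $\mathcal Rk(x)=\mathbb E\int_0^\infty k(X^x(t))\,dt$ belongs to $\mathcal G$. By the Markov property,
$$\mathcal Rk(X^x(t))+\int_0^tk(X^x(r))\,dr\quad\text{is a martingale.} \tag{8}$$

The next lemma says that an order placed above $y^*$ is better postponed.

**Lemma 3.** *Let $f\in\mathcal G$, $x>b\ge y^*$, $q>0$ and $\tau=\tau(x-b)$. Suppose that*
$$f(y)\le\mathbb E\Big[\int_0^\tau(h(X^y)-\gamma)\,dt+f(X^y(\tau))\Big]$$
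*holds for $y=x$, and holds with equality for $y=x+q$. Then*
$$f(x)-f(x+q)<\mathbb E[f(X^x(\tau))-f(X^x(\tau)+q)].$$

*Proof.* Subtract the two relations. By (7), the running costs contribute $\int_{[0,x-b)}(G(x-z)-G(x+q-z))\,U(dz)$. This is negative by Lemmas 1 and 2(ii). ∎

Finally, consider a band policy. Its successive targets form a finite Markov chain. By (4), (6) and (7), a cycle between two orders has finite expected length and cost. Fix a recurrent class, and let $\mathbb E_\pi$ refer to a stationary cycle in it. The cycle starts at a target $y$, lasts a time $\rho$, and ends with an order from $x'$ up to $y'$. Here $y'$ has the same law as $y$. By the renewal reward theorem, the average cost $C$ in this class satisfies, for all $f\in\mathcal G$ and all $\gamma$,
$$(C-\gamma)\,\mathbb E_\pi\rho=\mathbb E_\pi\Big[\int_0^\rho(h(X^y)-\gamma)\,dt+f(x')-f(y)\Big]+\mathbb E_\pi\big[c(y'-x')+f(y')-f(x')\big]. \tag{9}$$
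From an arbitrary initial level, the average cost is a mixture of the costs of the recurrent classes.

## 5. Optimal policy

### 5.1. Bounded jumps: proof of Theorem 1

**Step 1: the parameters.** For $g\ge G_*$ define
$$s(g)=\min\{x:G(x)\le g\},\qquad F_g=(G-g)\mathbf 1_{[s(g),\infty)},\qquad W_g(y)=\int F_g(y-z)\,U(dz).$$
The function $W_g$ is a continuous-time form of the single-supplier function of Zheng [20].

Both $F_g(y)$ and $W_g(y)$ are jointly continuous and nonincreasing in $g$. On $(-\infty,y^*]$ they are nonpositive and nonincreasing in $y$, and they tend to $\infty$ as $y\to\infty$. So $\min W_g$ is attained in $[y^*,\infty)$, is continuous in $g$, and is zero at $g=G_*$. Lemma 2(iii) gives
$$\int W_g(y-z)\,\nu(dz)=\int_{-\infty}^yF_g, \tag{10}$$
whence $\min W_g\le-\Delta(g)$. We can therefore fix $g\in(G_*,\beta-c_i]$ with $\min W_g=-K_i$.

Let $s=s(g)$, let $S\ge y^*$ minimize $W_g$, and put
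$$\gamma=\mu(c_i+g),\qquad g_j=\gamma/\mu-c_j\le\beta-c_j.$$
Since $G(s)=g$, parts (i) and (iii) hold. With $\tau=\tau(S-s)$, the expected cost of a cycle of the $(s,S)$ policy is, by (7), at most
$$K_i+c_i\mu\mathbb E\tau+W_g(S)+g\mu\mathbb E\tau=\gamma\mathbb E\tau.$$
It remains to show that $\gamma$ is a lower bound.

Let $\tilde G(z)$ equal $G(z)$ for $z\ge s$, equal $g$ for $s-\delta\le z\le s$, and equal $\min(G(z+\delta),g_n)$ for $z\le s-\delta$. Put $\kappa=(\tilde G-g)\mathbf 1_{(-\infty,s)}\ge0$. We apply Theorem 4 to
$$f(x)=-c_ix+W_g(x)-\int_x^\infty\kappa(z)\,dz.$$

**Step 2: condition (i) of Theorem 4.** We have $\kappa(z)=c_i-c_n-(F_g-F_{g_n})(z+\delta)$. Hence, by (10),
$$f(x)=\text{const}-c_nx+W_g(x)-\int(W_g-W_{g_n})(x+\delta-z)\,\nu(dz).$$
Put $k_g=(h-\mu g)\mathbf 1_{[s(g),\infty)}$. Since $G(s(g))=g$ and $Y$ is either zero or memoryless, $\mathbb Ek_g(x+Y)=\mu F_g(x)$ for all $x$. So $W_g=\mathcal Rk_g$ by (7), and likewise for $g_n$. By (8), the process in Theorem 4(i) is a martingale for
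$$h_0(x)=k_g(x)+\int e(x+\delta-z)\,\nu(dz),\qquad e=\mu g_n-k_g+k_{g_n}.$$

The function $e$ equals $\mu g$ on $[s,\infty)$, equals $h$ on $[s(g_n),s)$, and equals $\mu g_n$ below $s(g_n)$. Thus $h_0\in\mathcal G$ and $h_0=h$ on $[s,\infty)$.

By Lemma 1, $\mu g\le h(s)$ and $\mu g_n\le h(s(g_n))$. Since $h$ is nonincreasing on $(-\infty,0]$, it follows that $e(x')\le h(x)$ whenever $x<s$ and $x'\ge x$. So $h_0\le h$ everywhere.

**Step 3: condition (ii) of Theorem 4.** Let $x<y$, and suppose first that $x\le y^*$. For supplier $i$,
$$f(x)-f(y)-c_i(y-x)\le W_g(x)-W_g(y)\le K_i.$$
For the other suppliers, write $U[0,a)=a+r(a)$, where $0\le r\le\delta$. Fubini's theorem gives
$$W_g(y)-\int_{-\infty}^yF_g=\int_{(-\infty,y)}r(y-z)\,dF_g(z).$$
The function $F_g$ falls by $g-G_*$ up to $y^*$ and then rises. So the right side is always at least $-\delta(g-G_*)$, and it is nonpositive when $y$ is replaced by $x\le y^*$. For $j\ne i$ we obtain
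$$\begin{aligned}f(x)-f(y)-c_j(y-x)&\le\int_x^y(g_j-\tilde G)+\delta(g-G_*)\\&\le\Delta(g_j)+\delta(g_j-g)^++\delta(g-G_*)\\&\le\Delta(\beta-c_j)+\delta\big(\beta-\min(c_i,c_j)-G_*\big)\le K_j.\end{aligned}$$
The second line uses $g_j\le g_n$, and the last inequality is (3).

This proves (ii) for $x\le y^*$. Since $h_0=h$ on $[s,\infty)$, Lemma 3 with $b=y^*$ extends it to $x>y^*$. Theorem 4 completes the proof. ∎

### 5.2. Arbitrary jumps: proof of Theorem 2

We construct a relative value function $v$ as a fixed point and show that it is concave below the highest reorder point. The bands will be the sets on which $v$ touches $n$ straight lines.

Write $h_-=h\mathbf 1_{(-\infty,0]}$ and $H=\mathcal R(h-h_-)$. By Assumption 2, $h_-$ is nonincreasing and uniformly continuous, and $h\in\mathcal G$. The function $H$ is nonnegative, nondecreasing and continuous. For $y>0$ it satisfies $H(y)\ge h(y/2)\mathbb E\tau(y/2)\ge yh(y/2)/(2\mu)$.

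Put $\bar\gamma=\mu(K+c_1+H(1))$. By (6) we can choose $R\ge1$ such that
$$H(y)\ge H(0)+\bar\gamma\,\mathbb E\tau(y)\qquad\text{for }y\ge R. \tag{11}$$
Let $Q(x)=c_1\min(x,R)+H(\min(x,R))$. Let $\mathcal K$ be the set of functions $\chi$ with
$$\chi(R)=0,\qquad 0\le\chi(x)-\chi(x')\le Q(x')-Q(x)\quad\text{for }x<x'.$$
This set is convex, and it is compact under locally uniform convergence.

**Step 1: a stopping problem.** For $\chi\in\mathcal K$ and $\gamma\ge0$, put
$$J(x,\rho)=\mathbb E\Big[\int_0^\rho(h_-(X^x)-\gamma)\,dt+\chi(X^x(\rho))\Big].$$
Let $u(x)$ be the infimum of $J(x,\rho)$ over bounded stopping times. Let $O=\{u=\chi\}$ and $\rho_x=\inf\{t\ge0:X^x(t)\in O\}$.

**Lemma 4.** *(i) The function $u$ is nonincreasing, has at most linear growth, and is uniformly continuous on left half-lines. It is jointly continuous in $(\chi,\gamma,x)$.*

*(ii) We have $\mathbb E\rho_x<\infty$. If $\mathbb E\rho<\infty$, then*
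$$u(x)\le\mathbb E\Big[\int_0^\rho(h_-(X^x)-\gamma)\,dt+u(X^x(\rho))\Big],$$
*with equality when $\rho\le\rho_x$.*

*Proof.* Consider $\gamma\le\Gamma$ and $x\le x_0$. Choose $r>0$ with $h(-r)\ge\Gamma+1$, and put
$$L_T=\int_T^\infty\mathbb P(D(t)<x_0+r)\,dt,\qquad C_0=c_1\mathbb EY+H(R).$$
We have $h_--\gamma\ge1-(\Gamma+1)\mathbf 1_{(-r,\infty)}$ and $\mathbb E\chi(z+Y)\ge\chi(z)-C_0$ for all $z$. Therefore
$$J(x,\rho)\ge\chi(x)+\mathbb E\rho-C_1,\qquad C_1=C_0+(\Gamma+1)L_0 .$$
With (6) and $u\le\chi$, this gives linear growth. It also shows that only times with $\mathbb E\rho\le C_1$ can do as well as $\rho=0$. For these times, the Markov property at $T$ gives
$$J(x,\rho\wedge T)-J(x,\rho)\le\Gamma L_T+C_0\mathbb P(\rho>T)\le\Gamma L_T+C_0C_1/T .$$
So the value $u^T$ of the problem with horizon $T$ decreases to $u$, uniformly in $\chi\in\mathcal K$, $\gamma\le\Gamma$ and $x\le x_0$.

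Comparing two starting points under the same stopping time shows that $u^T$ is nonincreasing and uniformly continuous. Dominated convergence, applied to the supremum over time of the change in cost, shows that it is jointly continuous in $(\chi,\gamma,x,T)$. This proves (i).

For (ii) we use the following standard result [14, Theorem 2.4 and Corollary 2.9]. Consider a finite-horizon stopping problem for a right-continuous, quasi-left-continuous strong Markov process. Suppose that the cost is continuous with integrable supremum, and that the value function is continuous. Then the value process is a submartingale, and it is optimal to stop when the value first equals the cost.

Thus $u^{T-t}(X^x(t))+\int_0^t(h_-(X^x)-\gamma)\,dr$ is a submartingale, and $\rho^T=\inf\{t:u^{T-t}(X^x(t))=\chi(X^x(t))\}$ is optimal. Letting $T\to\infty$ shows that
$$M(t)=u(X^x(t))+\int_0^t(h_-(X^x)-\gamma)\,dr$$
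is a submartingale. This gives the inequality in (ii).

The times $\rho^T$ increase with $T$, are at most $\rho_x$, and have means at most $C_1$. By quasi-left-continuity and the uniform convergence of $u^T$, the process is in $O$ at their limit. So the limit is $\rho_x$, and $\mathbb E\rho_x\le C_1$. Fatou's lemma gives $J(x,\rho_x)\le u(x)$. For $\rho\le\rho_x$ we conclude that
$$u(x)\le\mathbb EM(\rho)\le\mathbb EM(\rho_x)=J(x,\rho_x)\le u(x).\qquad∎$$

**Step 2: the fixed point.** As a function of $\gamma$, the value $u(R)$ is concave and vanishes at $0$. Taking $\rho=1$ gives $u(R)\le C_2-\gamma$, with $C_2$ independent of $\chi$. So exactly one $\gamma=\gamma(\chi)\in(0,C_2+K]$ gives $u(R)=-K$. By uniqueness and Lemma 4(i), it depends continuously on $\chi$. With this $\gamma$, define
$$\mathcal M\chi(x)=\min_{y\le R}\big\{c((y-x)^+)+(H(y)-H(x))^++u(y)\big\}.$$
Because $u$ is nonincreasing, the minimum may be restricted to $\min(x,R)\le y\le R$. In particular $\mathcal M\chi(R)=0$. Each expression in braces is nonincreasing in $x$, and its decrements are bounded by the increments of $Q$. Thus $\mathcal M$ maps $\mathcal K$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $\chi$.

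Fix this $\chi$, with its $\gamma$, $u$ and $O$, and put $v=u+H\in\mathcal G$. By Lemma 4 and (8), whenever $\mathbb E\rho<\infty$,
$$v(x)\le\mathbb E\Big[\int_0^\rho(h(X^x)-\gamma)\,dt+v(X^x(\rho))\Big],\quad\text{with equality if }\rho\le\rho_x. \tag{12}$$
From $u\le\chi=\mathcal M\chi$ we get, for $x\le y\le R$,
$$v(x)\le c(y-x)+v(y). \tag{13}$$
Call a pair $x<y$ *tight* if equality holds in (13). On $[R,\infty)$ we have $u\le-K<\chi$. So $O$ consists exactly of those $x$ for which some pair $(x,y)$ with $y\le R$ is tight.

The set $O$ is closed. It is unbounded below, since $\rho_x<\infty$ for every $x$ and $\mathbb P(Y<1)>0$. Let $s=\max O$.

**Step 3: removing the bound $R$.** We first show that $s\le y^*$. Suppose not, and take a tight pair $(s,s+q)$ with $s+q\le R$. Choose $b$ with $\max(y^*,s-q)<b<s$. The process $X^{s+q}$ stays above $s$ before $\tau(s-b)$. So (12), Lemma 3 and (13) give $v(s)-v(s+q)<c(q)$, a contradiction.

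Next, apply Lemma 4(ii) at $x=1$ and $\rho=\tau(1)$, and use $u\le\mathcal M\chi$ with $y=1$. This gives
$$\gamma\,\mathbb E\tau(1)\le K+c_1\mu\,\mathbb E\tau(1)+H(1).$$
Since $\mu\mathbb E\tau(1)\ge1$, we have $\gamma\le\bar\gamma$.

For $y\ge R$ we have $\tau(y)\le\rho_y$, so $u(y)\ge u(0)-\gamma\mathbb E\tau(y)$. By (11), $v(y)\ge v(0)$. Hence $v$ is bounded below, and for $x\le0$ and $y>R$,
$$v(x)\le c(-x)+v(0)<c(y-x)+v(y).$$
Lemma 3 with $b=0$ now gives strict inequality in (13) whenever $0<x<y$.

Thus (13) holds for all $x<y$, and every tight pair has $x\in O$ and $y\le R$. Theorem 4, with $f=v$ and $h_0=h$, shows that no policy has average cost below $\gamma$.

**Step 4: $v$ is concave on $(-\infty,s]$.** A tight pair satisfies $v(x)-v(y)\ge K$, and $v$ is uniformly continuous on $(-\infty,R]$. So there is $q_0>0$ such that $y-x\ge q_0$ for all tight pairs. For $0<\varepsilon<q_0$, write $d_\varepsilon f(x)=f(x+\varepsilon)+f(x-\varepsilon)-2f(x)$.

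If $(x,x+q)$ is tight, apply (13) from $x\pm\varepsilon$ to the same target $x+q$. This gives
$$d_\varepsilon v(x)\le c(q-\varepsilon)+c(q+\varepsilon)-2c(q)\le0 .$$
So $d_\varepsilon v\le0$ on $O$.

Now take any $x<s$. If $\lambda<\infty$, then $X^x\le s\le y^*<0$ up to time $\rho_x$, because $X^x$ has no upward jumps and $s\in O$. If $\lambda=\infty$, then $X^x\le x<0$. In both cases, for all small $\varepsilon$, Assumption 2 gives $d_\varepsilon h(X^x)\le0$ up to time $\rho_x$. Use the same stopping time $\rho_x$ in (12) at the three points $x$ and $x\pm\varepsilon$. Then
$$d_\varepsilon v(x)\le\mathbb E\Big[\int_0^{\rho_x}d_\varepsilon h(X^x)\,dt+d_\varepsilon v(X^x(\rho_x))\Big]\le0 .$$
A continuous function whose upper second symmetric derivative is nonpositive everywhere on an interval is concave there. This proves the claim.

**Step 5: the bands.** We show that every tight pair $(x,y)$ has $y>s$. The function $y\mapsto c(y-x)+v(y)-v(x)$ is concave on $[x,s]$ and equals $K$ at $y=x$. Let $(s,s+q)$ be tight. By (2) and (13), the value at $y=s$ is
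$$c(s-x)+c(q)+v(s+q)-v(x)\ge K.$$
So the function has no zero in $[x,s]$, as required.

Let $S_j$ minimize $v(y)+c_jy$ over $y\ge s$. Comparing the minimizing properties of $S_j$ and $S_k$ gives $(c_j-c_k)(S_j-S_k)\le0$, so $S_1\le\dots\le S_n$. Define
$$\ell_j(x)=K_j+c_j(S_j-x)+v(S_j),\qquad O_j=\{x\le s:v(x)=\ell_j(x)\}.$$
By (13), $v\le\ell_j$ on $(-\infty,S_j]$. On $(-\infty,s]$ the function $\ell_j-v$ is therefore nonnegative and convex. Its zero set $O_j$ is a closed interval.

If $x\in O_j$, then $(x,S_j)$ is tight, so $x\in O$ and $S_j>s$. Conversely, since tight pairs have $y>s$,
$$(x,y)\text{ tight and }c(y-x)=K_j+c_j(y-x)\quad\Longrightarrow\quad x\in O_j. \tag{14}$$
Hence $O=\bigcup_jO_j$, and (ii) holds.

For $j<k$, the function $\ell_j-\ell_k$ is strictly decreasing, nonpositive on $O_j$ and nonnegative on $O_k$. This orders the intervals. It also shows that only $O_n$ can be unbounded below, which proves (i).

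For the policy in the theorem, both expectations in (9), with $f=v$, vanish by (12) and tightness. Its average cost is therefore $\gamma$, and it is optimal.

Finally, let $\sigma>0$, and suppose that $x\in O_j\cap O_k$ with $j<k$. For $z\le S_j$,
$$v(z)\le\min(\ell_j(z),\ell_k(z))=v(x)-\tfrac12(c_j+c_k)(z-x)-\tfrac12(c_j-c_k)|z-x|.$$
Let $\rho$ be the minimum of $t$ and the time at which $X^x$ first reaches $S_j>x$. Then (12) and Wald's identity give $\mathbb E|D(\rho)|\le Ct$ for $t\le1$. As $t\downarrow0$, however, $\mathbb P(\rho<t)\to0$ and $D(t)/\sqrt t$ converges in law to $N(0,\sigma^2)$. So $\liminf_{t\downarrow0}\mathbb E|D(\rho)|/\sqrt t>0$. This contradiction proves (iii). ∎

## 6. Sharpness

**Proof of Theorem 3(i).** Take an optimal band policy and a recurrent class of its targets, and let $\bar S$ be the largest target in the class. With $f=v$, both expectations in (9) are nonnegative, so both vanish. Hence the stationary order $(x',y')$ is almost surely tight.

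A cycle that starts at $\bar S$ can end with a jump into any open subinterval of $B$ below $\bar S$, because $\Pi$ has full support. So $O$ is dense in each nondegenerate component of $B$ below $\bar S$, and being closed it contains that component. The sets $O_j$ are closed and disjoint, so the component lies in just one of them. The unbounded component lies in $O_n$.

Any other component is a single point or lies above $\bar S$. It can be entered at only one point, which belongs to at most one $O_j$. By (14), the orders placed from any one component are almost surely priced by a single supplier.

Let $A$ be the set of these suppliers. Then $n\in A$ and $|A|\le k$. Removing the other suppliers does not change the cost of the policy in this class, so $\gamma(A)=\gamma(\{1,\dots,n\})$. ∎

**Proof of Theorem 3(ii).** Let $A$ be a nonempty set of suppliers whose unit costs exceed $c_n$. We first show that
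$$\liminf_{K_n\to\infty}\gamma(A\cup\{n\})\ge\gamma(A). \tag{15}$$

Let $v$ be the function of Section 5.2 for $A$. Far to the left it is linear, with some slope $-\hat c<0$. Take a convex, nonincreasing $C^2$ function $k$ with $k=0$ on $[0,\infty)$ and $k'=-\hat c$ on $(-\infty,-1]$. The function
$$\mathcal Lk(x)=-\mu k'(x)+\tfrac12\sigma^2k''(x)+\int\big(k(x-z)-k(x)+zk'(x)\big)\,\Pi(dz)$$
is bounded and tends to $0$ as $x\to\infty$. Given $\varepsilon\in(0,1)$, we can therefore choose $r$ with $\mathcal Lk(x+r)\le\varepsilon+\varepsilon h(x)$ for all $x$. Put
$$f(x)=(1-\varepsilon)v(x)-k(x+r),\qquad h_0(x)=(1-\varepsilon)h(x)+\mathcal Lk(x+r)-\varepsilon\le h(x).$$
By Dynkin's formula, condition (i) of Theorem 4 holds with the constant $(1-\varepsilon)\gamma(A)-\varepsilon$.

Since $k$ is nonincreasing, condition (ii) holds for the suppliers in $A$. Further, $f$ is increasing far to the left and bounded below on right half-lines. So $f(x)-f(y)$ is bounded above over $x\le0$, $y>x$. For large $K_n$, condition (ii) thus holds for supplier $n$ at all $x\le0$. Apply the last assertion of Theorem 4 to the optimal policy for $A\cup\{n\}$ given by Theorem 2. Letting $\varepsilon\downarrow0$ proves (15).

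Now take $A$ to be one fictitious supplier with a large unit cost $c_0$. Theorem 4 with $f(x)=-c_0x$ and $h_0=0$ gives $\gamma(A)\ge\mu c_0$. Since $\gamma(\{n\})\ge\gamma(A\cup\{n\})$, it follows that $\gamma(\{n\})\to\infty$ as $K_n\to\infty$. So (15) also holds for $A=\emptyset$, if we put $\gamma(\emptyset)=\infty$.

We choose the setup costs inductively, so that deleting any supplier strictly raises the optimal cost. This is trivial for one supplier. Suppose it holds for the first $n-1$ suppliers, with optimal cost $\gamma'$.

In a recurrent class, their optimal band policy places orders exceeding any given size with positive frequency. So adding supplier $n$ lowers the cost strictly below $\gamma'$, whatever $K_n$ is. By (15), for large $K_n$, deleting any supplier $j<n$ gives a cost above $\gamma'$. This completes the induction. In part (i), $A$ must now contain all $n$ suppliers. ∎

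**Proof of Theorem 3(iii).** Let demands arrive at rate $1$. A demand $\zeta$ equals $2$ with probability $1/2$ and is otherwise uniform on $[1,2]$. Direct calculation gives
$$t^2-4\,\mathbb E(t+\zeta-3)^+=1+((t-2)^+)^2\qquad\text{for }t\ge1. \tag{16}$$
Let $\omega(t)=\varepsilon\sin^3(2\pi Nt)$ on $[1,2]$ and $\omega=0$ elsewhere. Take $\varepsilon>0$ so small that $|\omega|,|\omega'|,|\omega''|\le1/2$. Write $\omega^\pm$ for the positive and negative parts of $\omega$. For $t\ge0$ define
$$h(t)=6t,\qquad h(-t)=\max(t,t^2)+\omega(t).$$
This $h$ is convex and satisfies Assumption 1. Let
$$K=1+\mathbb E\omega^-(\zeta),\qquad c(z)=K+5z-4(z-3)^+ .$$

Set $V(-t)=K-4(t-3)^+-\omega^-(t)$ for $t\ge1$. For $x>-1$, define $V$ recursively by $V(x)=h(x)-1+\mathbb EV(x-\zeta)$. For $0\le t<1$ this gives
$$V(-t)=t+\mathbb E\omega^-(\zeta)-\mathbb E\omega^-(t+\zeta)\in[t/2,K).$$
Thus $V(0)=0$, and $V$ is locally Lipschitz with $V'\ge-3/2$ almost everywhere on $(-\infty,0)$. Induction over unit intervals gives $V'\ge9/2$ almost everywhere on $(0,\infty)$, with at most quadratic growth.

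Put $f(x)=V(x)-5x$, $\gamma=1+5\mu$ and $w(x)=h(x)-1+\mathbb EV(x-\zeta)-V(x)$. Then $w=0$ on $(-1,\infty)$. By (16),
$$w(-t)=\omega^+(t)+((t-2)^+)^2+4(t-3)^+\ge0\qquad\text{for }t\ge1.$$
With $h_0=h-w\in\mathcal G$, the process in Theorem 4(i) is a martingale.

Next consider, for $x<y$,
$$o(x,y)=c(y-x)+f(y)-f(x)=K-4(y-x-3)^++V(y)-V(x).$$
It is strictly increasing in $y$ for $y\ge\max(x,0)$, and so it exceeds $K$ if $x\ge0$. For $x=-t<y=-r\le0$, use the three inequalities
$$V(-t)\le K-4(t-3)^+,\qquad V(-r)\ge-4(r-3)^+,\qquad(t-r-3)^++(r-3)^+\le(t-3)^+ .$$
The second is strict unless $r=0$. Hence $o\ge0$, with equality exactly when $y=0$ and $x$ belongs to
$$B^*=\{-t:t\ge1,\ \omega(t)\ge0\}.$$

By Theorem 4, $\gamma$ is a lower bound. Formula (9) becomes
$$(C-\gamma)\,\mathbb E_\pi\rho=\mathbb E_\pi\int_0^\rho w(X^y)\,dt+\mathbb E_\pi\,o(x',y').$$
Since $w=0$ outside $B^*$, ordering up to $0$ on $B^*$ is optimal.

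For any optimal band policy both terms vanish, so its only recurrent target is $0$. The first demand after an order can take the level into any open subinterval of $[-2,-1]$. The closed ordering region must therefore contain the $N$ intervals on which $\omega(-x)>0$. It cannot contain any interval on which $\omega(-x)<0$. These two kinds of interval alternate, so the region has at least $N$ components. ∎
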